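# Which Bayesian Network Classifiers Have Small OBDD Approximations? A Characterization Beyond Tree-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian network classifiers of bounded tree-width can be approximated by Ordered Binary Decision Diagrams (OBDD) of polynomial size. We determine which network structures of bounded in-degree allow such a compilation. For every fixed tolerance, polynomial size suffices for nearly optimal accuracy if and only if, under every weighting of the vertices, deleting a small fraction of the weight leaves logarithmic path-width. The same condition characterizes approximation of the class posterior, and approximation of the classifier at all but a small fraction of the decision thresholds. It holds for planar networks and for all networks excluding a fixed minor. These have approximations of size $O(n^3\log n)$, whatever their conditional probabilities are. We also show that size polynomial in both $n$ and the inverse error is possible if and only if the path-width itself is logarithmic. The lower bounds are unconditional and hold for every structure and every variable ordering.

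## 1 Introduction

One way to make a learned classifier interpretable is to translate it into a representation that supports efficient reasoning. Chan and Darwiche [4] started this program for Bayesian network classifiers, with OBDD as the target. Exact translation can require superpolynomial size already for Naive Bayes.

Chubarian and Turán [8] showed that approximation removes this obstacle for Tree Augmented Naive Bayes classifiers. They constructed OBDD of size polynomial in the size of the network and in $1/\varepsilon$, with error $\varepsilon$ under the input distribution of the network. They later extended this to bounded tree-width [9].

This leaves the basic question of *which* networks can be compiled approximately. Tree-width is a plausible boundary, since it essentially determines the worst-case complexity of exact inference [20]. Also, the constructions of [8, 9] compute conditional distributions of the unread variables, and so they rely on inference.

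We show that the boundary lies well beyond bounded tree-width, and we locate it exactly. The relevant parameter is a form of Dvořák's *fractional fragility* [14]. For a graph $G$ and $\delta>0$ let

$$\varphi_\delta(G)=\max_{w}\ \min\{\mathrm{pw}(G-S): S\subseteq V(G),\ w(S)\le\delta\},$$

where $\mathrm{pw}$ is path-width and $w$ ranges over nonnegative vertex weights of total at most 1. For a network, graph parameters refer to the underlying undirected graph on the $n$ input variables.

We consider three goals of approximation. The *error* of an OBDD is its probability of disagreeing with the classifier under the input distribution, as in [8]. Its *excess risk* is its misclassification probability minus that of the optimal classifier. Finally, an OBDD with real values at its sinks can approximate the *posterior* $\eta(x)$, the probability of the positive class given $x$.

**Theorem 1.1.** *Let $\mathcal G$ be a class of directed acyclic graphs of bounded in-degree. The following are equivalent, where constants and polynomials may depend on $\mathcal G$, $\delta$ and $\varepsilon$.*

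*a) For every $\delta>0$, the graphs in $\mathcal G$ have $\varphi_\delta(G)=O(\log n)$.*

*b) For every $\varepsilon>0$, every classifier with structure in $\mathcal G$ has a polynomial size real-valued OBDD $h$ with $\mathbb E|h-\eta|\le\varepsilon$.*

*c) For every $\varepsilon>0$, every classifier with structure in $\mathcal G$ has a polynomial size OBDD of error at most $\varepsilon$ at each decision threshold $\tau\in[0,1]$ outside a set of measure at most $\varepsilon$.*

*d) For every $\varepsilon>0$, every classifier with structure in $\mathcal G$ has a polynomial size OBDD of excess risk at most $\varepsilon$.*

No closure property of $\mathcal G$ is assumed, and the dependencies between variables may be arbitrarily strong. Condition a) holds for many classes of polynomially large tree-width, including grids of any fixed dimension.

**Corollary 1.2.** *Fix a graph $H$, a bound on the in-degree and $\varepsilon>0$. For classifiers with $H$-minor-free structure, in particular planar ones, the diagrams in b), c) and d) can be chosen to have size $O(n^3\log n)$. Polynomial size diagrams with these guarantees can be constructed in randomized polynomial time.*

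The size bounds of [8, 9] are *fully* polynomial, that is, polynomial in $1/\varepsilon$ as well. For this stronger requirement we prove that their method already reaches every possible class.

**Theorem 1.3.** *Let $\mathcal G$ be a class of directed acyclic graphs of bounded in-degree. The classifiers with structure in $\mathcal G$ have OBDD of error at most $\varepsilon$ and size $\mathrm{poly}(n,1/\varepsilon)$ if and only if the graphs in $\mathcal G$ have path-width $O(\log n)$. The same holds with excess risk in place of error.*

Theorem 1.1 follows from two bounds that hold for each individual graph.

**Theorem 1.4.** *Let $G$ be a directed acyclic graph with $n$ vertices and in-degrees less than $r$, and let $0<\varepsilon<1/2$.*

*a) Every classifier with structure $G$ has a real-valued OBDD $h$ with $\mathbb E|h-\eta|\le\varepsilon$ and width*

$$2^{r(\varphi_\delta(G)+1)}\cdot O\!\left(\frac{n^2}{\varepsilon}\log\frac n\varepsilon\right),\qquad \text{where } \delta=\frac{\varepsilon^2}{64r}.$$

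*b) There is a classifier with structure $G$ for which the width $W$ of every OBDD of excess risk at most $\varepsilon$ satisfies*

$$\ln W\ge\frac{\varepsilon}{16r^2}\left(\varphi_\delta(G)-\frac3{\varepsilon^2}\right),\qquad \text{where } \delta=25r^2\varepsilon.$$

For example, bounded-degree expanders have no balanced separators of sublinear size, so $\varphi_\delta=\Omega(n)$ for a small constant $\delta$. Classifiers on them can therefore require size $2^{\Omega(n)}$ at constant excess risk.

Part a) rests on a property of all Bayesian network classifiers. The local terms of the log-odds can be given weights of total at most 1, so that omitting *any* set of terms causes a mean square error in the posterior of at most 16 times its weight. Part b) goes in the opposite direction. From an accurate OBDD of small width we extract a set of small weight whose deletion leaves small path-width. A single level of the OBDD may lose only a negligible part of the evidence, so the proof adds up the losses over all levels.

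One case is not settled here. For fixed $\varepsilon$ and error at one *prescribed* threshold, condition a) is necessary, but we do not know whether it is sufficient. Our bound for that case, inequality (9), includes the probability that the posterior nearly equals the threshold.

Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 prove Theorem 1.4 a). Section 6 introduces the hard classifiers, which are used in Section 7 for Theorem 1.4 b) and in Section 8 for Theorem 1.3. Section 9 derives Theorem 1.1 and Corollary 1.2.

## 2 Related work

Exact compilation of Bayesian network classifiers is studied in [4, 25, 26]. The approximation results of Chubarian and Turán [8, 9] build on the knapsack construction of Gopalan, Klivans and Meka [16]; see also the account in [7]. For tree-width $k$ their size bound is polynomial in $n^k$, which is $n^{O(\sqrt n)}$ for planar networks of bounded in-degree. Choi and Van den Broeck [6] study the removal of features from a classifier while preserving its decisions.

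De Colnet and Mengel [11] prove lower bounds for approximate compilation of particular functions. They ask which further models, including graphical models, can be compiled approximately. Amarilli *et al.* [1] and Razgon [23] bound the size of exact representations from below by width parameters.

Deleting a light set to reduce width is the method of Baker [2]. It was extended to excluded minors by DeVos *et al.* [13] and Demaine *et al.* [12]. Fractional fragility is developed in [14, 15], and Romero, Wrochna and Živný [24] apply it to Max-CSP. There the objective is a sum of nonnegative terms, so the cost of a deletion is immediate. The terms of a log-odds are signed, dependent and unbounded, and Section 4 supplies the missing estimate.

That estimate is related to the Hellinger process [17] and to subadditivity of the Hellinger distance (Jayram [18], Daskalakis and Pan [10]). Our lower bounds use the level-1 inequality [21] and the fourth-moment bound on discrepancy [22]. Braverman, Garg and Woodruff [3] prove memory lower bounds for approximating majority, which corresponds to a network without edges.

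## 3 Preliminaries

### Bayesian network classifiers

All variables take values in $\{-1,+1\}$. A classifier $N$ has input variables $X_1,\dots,X_n$, all observed, and a class variable $C$ which is a parent of each of them. Its *structure* is the directed acyclic graph $G$ on the inputs. The *family* $F_i$ consists of $i$ and its parents in $G$. Throughout, $|F_i|\le r$.

Write $p_c$ for the prior and $p_i^c(a\mid x)$ for the probability that $X_i=a$, given $C=c$ and the parent values in $x$. As in [8], these probabilities are non-zero. Our size bounds do not depend on how small they are. Put

$$P_c(x)=\prod_i p_i^c(x_i\mid x),\qquad P(x,c)=p_cP_c(x),\qquad P(x)=P(x,+)+P(x,-).$$

The last of these is the *input distribution*, and $\mathbb E$ refers to it unless stated otherwise. The *log-odds* is

$$\Lambda(x)=\ell_0+\sum_{i=1}^n\ell_i(x),\qquad \ell_0=\ln\frac{p_+}{p_-},\qquad \ell_i(x)=\ln\frac{p_i^+(x_i\mid x)}{p_i^-(x_i\mid x)}.$$

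The term $\ell_i$ depends only on the variables in $F_i$. The posterior is $\eta=\sigma(\Lambda)$, where $\sigma(u)=1/(1+e^{-u})$. The classifier at threshold $\tau$ is the function $f_{N,\tau}$ which is $+1$ iff $\eta\ge\tau$. When no threshold is mentioned we mean $f_N=f_{N,1/2}$.

### OBDD and measures of approximation

An OBDD has levels $0,\dots,n$ and reads the variables in a fixed order. Level 0 has a single node. A node on level $t<n$ has one edge to level $t+1$ for each value of the next variable. The nodes on level $n$ are sinks with labels in $\{-1,+1\}$, or in $[0,1]$ for a *real-valued* OBDD. The *width* is the largest number of nodes on a level. Allowing edges to skip levels changes the size by a factor of at most $n+1$.

The error of $g$ at threshold $\tau$ is $P(g\ne f_{N,\tau})$. Its excess risk is

$$\mathrm{exc}(g)=P(g(X)\ne C)-P(f_N(X)\ne C)=\sum_{x:\,g(x)\ne f_N(x)}|P(x,+)-P(x,-)|. \tag{1}$$

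In particular $\mathrm{exc}(g)\le P(g\ne f_N)$, so lower bounds for excess risk also apply to error.

### Path-width and orderings

A *path decomposition* is a sequence of vertex sets, called bags, such that each edge lies in a bag and each vertex occupies a nonempty interval of bags. Path-width is the least possible maximum bag size minus one, and is 0 for the empty graph. When an ordering of the vertices has been fixed we name them $1,\dots,n$ in that order, and write $[t]=\{1,\dots,t\}$.

**Lemma 3.1.** *Let $\mathrm{pw}(G-S)\le k$ and $K=\{i:F_i\cap S=\varnothing\}$. There is an ordering of the vertices in which every set*

$$Z_t=[t]\cap\bigcup\{F_i: i\in K,\ F_i\not\subseteq[t]\}$$

*has size at most $r(k+1)$. Moreover, $Z_{t+1}\subseteq Z_t\cup\{t+1\}$.*

*Proof.* Take an optimal path decomposition of $G-S$. For each $i\in K$, add $F_i$ to the bags that originally contain $i$. The interval of $i$ meets the interval of each parent of $i$, so this is again a path decomposition. Its bags have size at most $r(k+1)$, and each $F_i$ with $i\in K$ lies in a bag.

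Order the vertices by their first bag, and put $S$ last. If $t\notin S$, a vertex of $Z_t$ occurs both no later and no earlier than the first bag of $t$, so it belongs to that bag. If $t\in S$, then $Z_t$ is empty. The last claim follows from the definition. □

The next lemma is the known relation between path-width and matching width (see [23]). We include a proof.

**Lemma 3.2.** *Suppose that in some ordering of a graph, for every $t$, the edges between $[t]$ and its complement have a vertex cover of size at most $k$. Then the path-width is at most $2k$.*

*Proof.* For $A\subseteq[t]$ let $\Gamma(A)$ be the set of neighbors of $A$, and put

$$c_t(A)=|[t]\cup\Gamma(A)|-|A|=|[t]\setminus A|+|\Gamma(A)\setminus[t]|.$$

Let $A_t$ be a largest minimizer of $c_t$. If $Z$ is a cover, then $c_t([t]\setminus Z)\le|Z|$, so $c_t(A_t)\le k$. Counting unions and intersections gives

$$c_t(A_t\cap A_{t+1})+c_{t+1}(A_t\cup A_{t+1})\le c_t(A_t)+c_{t+1}(A_{t+1}).$$

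Hence $A_t\cup A_{t+1}$ minimizes $c_{t+1}$, and so $A_t\subseteq A_{t+1}$. Also $A_0=\varnothing$ and $A_n=[n]$.

Use the bags $([t]\cup\Gamma(A_t))\setminus A_{t-1}$ for $t=1,\dots,n$. Each vertex occupies a nonempty interval. An edge lies in bag $t$ for the first $t$ such that $A_t$ contains one of its ends. The size of bag $t$ is $|\Gamma(A_t)\setminus[t]|+1+|[t-1]\setminus A_{t-1}|\le2k+1$. □

## 4 Omitting terms of the log-odds

In this section the structure is arbitrary and the variables are numbered topologically. For $D\subseteq[n]$ let

$$L_D=\sum_{i\in D}\ell_i,\qquad \eta_D=\sigma(\Lambda-L_D).$$

Thus $\eta_D$ is the estimate of the posterior obtained by omitting the terms in $D$.

**Theorem 4.1.** *For every classifier there are weights $w_i\ge0$ with $\sum_iw_i\le1$ such that, for every $D\subseteq[n]$,*

$$\mathbb E(\eta-\eta_D)^2\le16\,w(D).$$

We first prove a subadditivity inequality. For $z\ge0$ let

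$$\Delta(z)=\frac{(z-1)^2}{1+z}=z-3+\frac4{1+z}.$$

**Lemma 4.2.** *Let $z_1,\dots,z_n$ be a nonnegative adapted sequence on a finite probability space, each $z_i$ having conditional mean 1 given the past. Then $\mathbb E\,\Delta(z_1\cdots z_n)\le4\sum_i\mathbb E\,\Delta(z_i)$.*

*Proof.* For $R,z\ge0$,

$$\frac1{1+Rz}-\frac1{1+R}+\frac{R(z-1)}{(1+R)^2}=\frac{R^2(z-1)^2}{(1+R)^2(1+Rz)}\le\Delta(z),$$

because $R^2(1+z)\le(1+R)^2(1+Rz)$. Let $R_i=z_1\cdots z_i$ and substitute $R=R_{i-1}$, $z=z_i$. The third term on the left has mean zero. Summing over $i$ gives $\mathbb E\frac1{1+R_n}-\frac12\le\sum_i\mathbb E\,\Delta(z_i)$. Since $\mathbb ER_n=1$, the left side equals $\frac14\mathbb E\,\Delta(R_n)$. □

### Description of the weights

Consider a process which generates $x_1,x_2,\dots$ and may halt early. If it reaches step $i$, it sets $x_i=a$ with probability

$$\sqrt{p_i^+(a\mid x)\,p_i^-(a\mid x)}.$$

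By Cauchy–Schwarz these two probabilities have a sum $\rho_i\le1$, which depends on the history. With the remaining probability $1-\rho_i$ the process halts.

Let $w_i$ be the unconditional probability of halting at step $i$. Then $\sum_iw_i\le1$. The process runs to completion with output $x$ with probability $\sqrt{P_+(x)P_-(x)}$.

*Proof of Theorem 4.1.* Define two sequences $z_i^+$ and $z_i^-$ on this process. If $i\notin D$ or step $i$ is not reached, let $z_i^\pm=1$. Otherwise let $z_i^\pm=0$ if the process halts at step $i$, and $z_i^\pm=e^{\pm\ell_i(x)/2}$ if it does not.

Fix $i\in D$ and a history reaching step $i$. Write $\alpha_a=\sqrt{p_i^+(a\mid x)}$ and $\beta_a=\sqrt{p_i^-(a\mid x)}$. The conditional mean of $z_i^+$ is $\sum_a\alpha_a\beta_a\cdot\alpha_a/\beta_a=1$, and likewise for $z_i^-$. For $z>0$ we have

$$\Delta(z)+\Delta(1/z)=(z-1)^2/z. \tag{2}$$

So the conditional mean of $\Delta(z_i^+)+\Delta(z_i^-)$ is

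$$2(1-\rho_i)+\sum_a(\alpha_a-\beta_a)^2=4(1-\rho_i).$$

Its unconditional mean is therefore $4w_i$ for $i\in D$, and 0 for $i\notin D$.

Apply Lemma 4.2 to both sequences and add the results. On a completed run the two products are $e^{\pm L_D(x)/2}$. Keeping only these runs and using (2), we obtain

$$\sum_x\sqrt{P_+(x)P_-(x)}\cdot4\sinh^2\frac{L_D(x)}4\le16\,w(D). \tag{3}$$

It remains to pass to the input distribution. Since $2\sqrt{p_+p_-}\le1$,

$$P(x)=2\sqrt{P(x,+)P(x,-)}\,\cosh\frac\Lambda2\le\sqrt{P_+(x)P_-(x)}\,\cosh\frac\Lambda2. \tag{4}$$

We have $\sigma'(u)=1/(4\cosh^2(u/2))$ and $\cosh(\Lambda/2)\le e^{|u|/2}\cosh((\Lambda-u)/2)$. These imply

$$\sqrt{\cosh(\Lambda/2)}\ \sigma'(\Lambda-u)\le\tfrac14e^{|u|/4}.$$

Integrating over $u$ between 0 and $L_D$ gives

$$\sqrt{\cosh(\Lambda/2)}\ |\eta-\eta_D|\le e^{|L_D|/4}-1\le2\sinh(|L_D|/4).$$

Together with (4), this bounds $P(x)(\eta(x)-\eta_D(x))^2$ by the summand for $x$ in (3). □

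## 5 The approximate OBDD and the proof of Theorem 1.4 a)

We first bound the size of the terms. Let $\gamma=\varepsilon/(8(n+1))$ and replace every probability $p$ of the network, including the prior, by $(1-\gamma)p+\gamma/2$. Each local distribution moves by at most $\gamma$ in $\ell_1$ distance, so the joint distribution moves by at most $\varepsilon/8$. For every $h$ with values in $[0,1]$,

$$\mathbb E|h-\eta|=\sum_x\big|h(x)P(x,-)-(1-h(x))P(x,+)\big|,$$

and this quantity also changes by at most $\varepsilon/8$. It is therefore enough to achieve $\mathbb E|h-\eta|\le7\varepsilon/8$ for the modified network, in which $|\ell_i|\le\ln(2/\gamma)$.

Take the weights $w_i$ of Theorem 4.1 for the modified network. Give vertex $j$ the weight

$$w'(j)=\frac1r\sum_{i:\,j\in F_i}w_i.$$

These weights have total at most 1. So there is a set $S$ with $w'(S)\le\delta$ and $\mathrm{pw}(G-S)\le\varphi_\delta(G)$. Let $D=\{i:F_i\cap S\ne\varnothing\}$. Then $w(D)\le r\delta=\varepsilon^2/64$, and Theorem 4.1 gives

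$$\mathbb E|\eta-\eta_D|\le4\sqrt{w(D)}\le\varepsilon/2.$$

### Description of $h$

Use the ordering of Lemma 3.1 for $S$. For $i\notin D$ let $\tilde\ell_i$ be $\ell_i$ rounded to the nearest multiple of $\varepsilon/n$. A node on level $t$ is a pair $(b,s)$. Here $b$ is the assignment to $Z_t$, and $s$ is the sum of the $\tilde\ell_i$ over $i\notin D$ with $F_i\subseteq[t]$.

If $i\notin D$ and the last vertex of $F_i$ is $t+1$, then $F_i\subseteq Z_t\cup\{t+1\}$. Hence $(b,s)$ and $x_{t+1}$ determine the next node. A sink with sum $s$ is labeled $\sigma(\ell_0+s)$.

The total rounding error is at most $\varepsilon/2$ and $\sigma$ is $\frac14$-Lipschitz. Thus $|h-\eta_D|\le\varepsilon/8$, and $\mathbb E|h-\eta|\le5\varepsilon/8$. There are at most $2^{r(\varphi_\delta(G)+1)}$ values of $b$ and $O(n^2\varepsilon^{-1}\log(n/\varepsilon))$ values of $s$. This proves Theorem 1.4 a). □

The weights are needed only to choose $S$. Given $S$ and a path decomposition of $G-S$, the diagram is built directly from the probability tables.

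## 6 Parity classifiers

For $A\subseteq[n]$ let $\chi_A(x)=\prod_{j\in A}x_j$. We write $\mathbb E_U$ and $P_U$ for expectation and probability under the uniform distribution, and $\|\cdot\|$ for the corresponding $L^2$ norm. If some sets are linearly independent as vectors over $GF(2)$, their parities are independent uniform signs under this distribution.

Put $y_i=\chi_{F_i}$. In a topological order the incidence matrix of the families is triangular with unit diagonal. So $y_1,\dots,y_n$ are independent uniform signs.

### Description of $N(\theta,\kappa)$

For $\theta_1,\dots,\theta_n\ge0$ and real $\kappa$, define a classifier with structure $G$ by

$$p_c=\frac{e^{c\kappa}}{2\cosh\kappa},\qquad p_i^c(x_i\mid x)=\frac{e^{c\theta_iy_i}}{2\cosh\theta_i}.$$

These are probability distributions, since changing $x_i$ changes the sign of $y_i$. Let $L=\kappa+\sum_i\theta_iy_i$ and $M=\cosh\kappa\prod_i\cosh\theta_i$. Then $P(x,+)-P(x,-)=2^{-n}\sinh(L)/M$. Thus $f_N=\mathrm{sgn}(L)$, and by (1)

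$$\mathrm{exc}(g)\ge\frac{\mathbb E_U\big[|L|\,\mathbf 1(g\ne f_N)\big]}{M}=\frac{\mathbb E_U|L|-\mathbb E_U[gL]}{2M}. \tag{5}$$

We need two standard estimates. The first is a form of the level-1 inequality.

**Lemma 6.1.** *Let $\xi_1,\dots,\xi_k$ be independent, with $\mathbb E_Ue^{\lambda\xi_j}\le e^{\lambda^2/2}$ for all real $\lambda$. If $s$ takes at most $W$ values, then $\sum_j\|\mathbb E_U[\xi_j\mid s]\|^2\le2\ln W$.*

*Proof.* Let $u$ be a value of $s$ with probability $q>0$, and let $a$ be the conditional mean of the vector $\xi$ given $s=u$. By Jensen's inequality,

$$e^{|a|^2}\le\mathbb E_U[e^{\langle a,\xi\rangle}\mid s=u]\le e^{|a|^2/2}/q.$$

So $|a|^2\le2\ln(1/q)$. The average of $\ln(1/q)$ is the entropy of $s$, which is at most $\ln W$. □

The moment condition holds for every linear combination of independent uniform signs that has norm 1.

**Lemma 6.2.** *Let $\kappa=0$ and $\sum_i\theta_i^2\le1$. For $J\subseteq[n]$ put $T_J=\sum_{i\in J}\theta_iy_i$ and $v(J)=\sum_{i\in J}\theta_i^2$. Then*

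$$\mathbb E_U|L|-\mathbb E_U|L-T_J|\ge0.39\,v(J)-6\max_i\theta_i.$$

*Proof.* We use the following central limit theorem [5, Theorem 3.1]. If $\xi_j$ are independent with mean zero and total variance 1, $Z$ is standard normal and $\psi$ is 1-Lipschitz, then $|\mathbb E\psi(\sum_j\xi_j)-\mathbb E\psi(Z)|\le3\sum_j\mathbb E|\xi_j|^3$. With $\psi(u)=|u|$, after rescaling, this gives for every set $A$

$$\Big|\,\mathbb E_U|T_A|-\sqrt{2v(A)/\pi}\,\Big|\le3\max_i\theta_i.$$

Apply this to $[n]$ and $[n]\setminus J$. Since $v([n])\le1$, we have $\sqrt{v([n])}-\sqrt{v([n])-v(J)}\ge v(J)/2$. Finally, $\frac12\sqrt{2/\pi}>0.39$. □

### Precision

In both applications below, all probabilities of the network lie in $[0.01,0.99]$. Rounding them to $O(\log(n/\varepsilon))$ bits changes the joint distribution by at most $\varepsilon/2$ in $\ell_1$ distance, and hence changes every excess risk by at most $\varepsilon/2$. So Theorems 1.1 and 1.3 remain true if size may also depend polynomially on the bit length of the probabilities, as it does in [8].

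## 7 Proof of Theorem 1.4 b)

Let $\delta=25r^2\varepsilon$, and let $w$ attain the maximum in the definition of $\varphi_\delta(G)$. Let $V_0=\{i:\sqrt{w_i}>5\varepsilon/8\}$, so that $|V_0|\le3/\varepsilon^2$. The classifier is $N(\theta,0)$, with

$$\theta_i=\sqrt{w_i}\ \text{ for } i\notin V_0,\qquad \theta_i=0\ \text{ for } i\in V_0.$$

Here $M\le\prod_i e^{\theta_i^2/2}\le\sqrt e$.

Let $g$ be computed by an OBDD of width $W$, with $\mathrm{exc}(g)\le\varepsilon$. Number the vertices in the order of this OBDD, which need not be topological. Let $s_t$ be the node reached on level $t$.

If $Q$ is a function of $x_1,\dots,x_t$, write $\mathsf E_tQ=\mathbb E_U[Q\mid s_t]$. The output $g$ is determined by $s_t$ and the unread variables, and under the uniform distribution the unread variables are independent of the read ones. So for $B\subseteq[n]\setminus[t]$,

$$\mathbb E_U[g\,Q\,\chi_B]=\mathbb E_U[g\,(\mathsf E_tQ)\,\chi_B]. \tag{6}$$

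Color $G$ properly with $r$ colors, greedily in a topological order. If $i\ne j$ have the same color, then $i\notin F_j$.

### Description of the deleted set

The OBDD can prepare for a family that it has only partly read in two ways. It can remember the parity of the part already read, or it can remember the total coefficient of the unread part. The following definitions express these two possibilities.

A set $A\subseteq[t]$ with $|A|<r$ is *stored* on level $t$ if $\|\mathsf E_t\chi_A\|^2>\varepsilon/4$.

For a color class $I$ and a nonempty set $B\subseteq[n]\setminus[t]$, let

$$I(t,B)=\{i\in I: i\le t,\ F_i\setminus[t]=B\},\qquad Q_{t,B}=\sum_{i\in I(t,B)}\theta_i\chi_{F_i\cap[t]}.$$

The set $B$ is *served* on level $t$ for $I$ if $\|\mathsf E_tQ_{t,B}\|^2>(\varepsilon/4)\,v(I(t,B))$. Let $t_B$ be the largest $t<\min B$ on which $B$ is not served for $I$. It exists, as no set is served on level 0.

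For each color class $I$ define $r$ subsets:

- $J_0$ is the set of $i\in I$ such that, for some $t<i$, the set $F_i\cap[t]$ is not stored on level $t$.
- For $1\le b<r$, $J_b$ is the union of the sets $I(t_B,B)$ over all $B$ with $|B|=b$.

The union defining $J_b$ is disjoint, since $i\in I(t_B,B)$ forces $B$ to consist of the last $b$ elements of $F_i$. Let $S$ be the union of all the sets $J_0,\dots,J_{r-1}$ over all colors. We show that $G-S$ has small path-width and that $v(S)$ is small.

**Lemma 7.1.** $\mathrm{pw}(G-S)\le16r^2(\ln W)/\varepsilon$.

*Proof.* Fix $t$ and put $m=8(\ln W)/\varepsilon$. By Lemma 6.1, a linearly independent collection of stored sets has at most $m$ members. Every stored set is contained in the union of a maximal such collection. So the stored sets together contain at most $(r-1)m$ vertices.

Fix a color class $I$. The sets $F_i\cap[t]$ for $i\in I\cap[t]$ are linearly independent, since $i$ belongs only to its own set. The index sets $I(t,B)$ are disjoint for different $B$. Hence the non-zero sums $Q_{t,B}$ are independent, and $\|Q_{t,B}\|^2=v(I(t,B))$. By Lemma 6.1 at most $m$ sets are served for $I$, and each has at most $r-1$ vertices.

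Let $U_t$ be the union of all sets that are stored, or served for some color, on level $t$. Then $|U_t|\le(r+1)(r-1)m\le r^2m$. We claim that $U_t$ covers the edges of $G-S$ between $[t]$ and its complement. Consider such an edge, with parent $j$ and child $i$, and let $I$ be the color class of $i$.

Suppose $j\le t<i$. Since $i\notin J_0$, the set $F_i\cap[t]$ is stored on level $t$. Thus $j\in U_t$.

Suppose $i\le t<j$, and let $B=F_i\setminus[t]$. If $B$ were not served on level $t$ for $I$, then $t\le t_B<\min B$. This would give $i\in I(t_B,B)\subseteq S$, a contradiction. So $B$ is served, and again $j\in U_t$.

Now apply Lemma 3.2 to $G-S$ with the induced ordering. □

**Lemma 7.2.** *For every color class, each of the sets $J=J_0,\dots,J_{r-1}$ satisfies $\mathbb E_U[gT_J]\le\sqrt{\varepsilon\,v(J)/4}$.*

*Proof.* First let $J=J_0$. For $i\in J$ choose $t_i<i$ such that $F_i\cap[t_i]$ is not stored on level $t_i$, and put

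$$e_i=(\mathsf E_{t_i}\chi_{F_i\cap[t_i]})\,\chi_{F_i\setminus[t_i]}.$$

Then $\|e_i\|^2\le\varepsilon/4$, and $\mathbb E_U[gy_i]=\mathbb E_U[ge_i]$ by (6).

The functions $e_i$ are orthogonal. Indeed, let $i\ne j$ and $t_i\ge t_j$. The function $e_i$ changes sign with $x_i$. The function $e_j$ does not depend on $x_i$, because $i>t_j$ and $i\notin F_j$. Therefore

$$\mathbb E_U[gT_J]\le\Big\|\sum_{i\in J}\theta_ie_i\Big\|\le\sqrt{\varepsilon\,v(J)/4}.$$

Now let $J=J_b$ with $b\ge1$. Then $T_J=\sum_{|B|=b}Q_{t_B,B}\,\chi_B$. Put

$$e_B=(\mathsf E_{t_B}Q_{t_B,B})\,\chi_B.$$

By the choice of $t_B$, we have $\|e_B\|^2\le(\varepsilon/4)\,v(I(t_B,B))$.

These functions are also orthogonal. Let $B\ne B'$ and $t_B\ge t_{B'}$. As $|B|=|B'|$, there is some $j\in B\setminus B'$, and $j>t_B\ge t_{B'}$. So $e_B$ changes sign with $x_j$, while $e_{B'}$ does not depend on $x_j$. By (6),

$$\mathbb E_U[gT_J]\le\Big\|\sum_Be_B\Big\|\le\sqrt{\varepsilon\,v(J)/4}.\qquad\square$$

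We can now finish the proof. Suppose that one of these sets has $v=v(J)>25\varepsilon$. Lemma 7.2 gives $\mathbb E_U[gT_J]\le0.1v$, and so

$$\mathbb E_U[gL]\le\mathbb E_U|L-T_J|+0.1v.$$

Also $6\max_i\theta_i\le3.75\varepsilon\le0.15v$. By Lemma 6.2,

$$\mathbb E_U|L|-\mathbb E_U[gL]\ge(0.39-0.15-0.1)v>3.5\varepsilon.$$

Then (5) yields $\mathrm{exc}(g)>3.5\varepsilon/(2\sqrt e)>\varepsilon$, a contradiction.

There are at most $r^2$ sets $J$, so $w(S\setminus V_0)=v(S)\le25r^2\varepsilon=\delta$. By the choice of $w$ and Lemma 7.1,

$$\varphi_\delta(G)\le\mathrm{pw}\big(G-(S\setminus V_0)\big)\le\mathrm{pw}(G-S)+|V_0|\le\frac{16r^2\ln W}\varepsilon+\frac3{\varepsilon^2}.$$

This is Theorem 1.4 b). □

## 8 Fully polynomial size and the proof of Theorem 1.3

The upper bound is essentially that of [8, 9, 16]. Since the classifier results there are stated for trees and for bounded tree-width, we give a short proof for path-width.

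**Proposition 8.1.** *Every classifier with structure $G$ has an OBDD of error at most $\varepsilon$ and width at most $2^{r(\mathrm{pw}(G)+1)}(2n/\varepsilon+1)$.*

*Proof.* Use Lemma 3.1 with $S=\varnothing$. Let $R_t$ be the sum of the $\ell_i$ with $F_i\not\subseteq[t]$. By the factorization of $P_c$, the distribution of $R_t$ given the class and $x_1,\dots,x_t$ depends only on the class and the assignment $b$ to $Z_t$. The function

$$\Phi_{t,b}(u)=\sum_cP_c(u+R_t\ge0\mid b)$$

is nondecreasing, with values in $[0,2]$. Divide the real line into at most $2n/\varepsilon+1$ intervals according to $\lfloor n\Phi_{t,b}(u)/\varepsilon\rfloor$, and choose a representative of each.

The OBDD keeps $b$ and a running sum $u$, initially $\ell_0$. In step $t$ it adds the terms of the newly completed families to $u$, and then replaces $u$ by its representative. At the end it outputs $+1$ iff $u\ge0$.

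Initially $u+R_0=\Lambda$, and only the replacements change $u+R_t$. Given the class and the variables read, a replacement changes the truth value of $u+R_t\ge0$ with probability at most $\varepsilon/n$. A union bound over the $n$ steps completes the proof. □

Theorem 1.4 b) is not useful when $\varepsilon$ is very small, so the converse needs a different argument.

**Theorem 8.2.** *For every $G$ there is a classifier with structure $G$ such that every OBDD of excess risk at most $1/(56n^2)$ has width at least $2^{\mathrm{pw}(G)/(10r)}/(16n^2)$.*

*Proof.* Let $Y=\sum_iy_i$, let $\omega$ be a primitive 16th root of unity, and put $T=\omega^Y$. We find a classifier that correlates with $T$, and show that narrow OBDD do not.

Consider the $n+1$ functions $\mathrm{sgn}(Y-q)$ for $q=-n-1,-n+1,\dots,n-1$. The first is the constant 1. Every function $\psi$ of $Y$ can be written as

$$\psi(Y)=\frac{\psi(n)+\psi(-n)}2+\sum_{q>-n-1}\frac{\psi(q+1)-\psi(q-1)}2\,\mathrm{sgn}(Y-q).$$

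For $\psi(Y)=\overline T$ all coefficients have modulus at most 1. As $\mathbb E_U[\overline TT]=1$, there is a $q$ with

$$|\mathbb E_U[\mathrm{sgn}(Y-q)\,T]|\ge1/(n+1).$$

Take $N(\theta,\kappa)$ with all $\theta_i=1/n$ and $\kappa=-q/n$. Then $f_N=\mathrm{sgn}(Y-q)$, $|L|\ge1/n$, and $M\le\sqrt e\cosh2<7$. By (5), $\mathrm{exc}(g)\le1/(56n^2)$ implies $P_U(g\ne f_N)\le1/(8n)$. Hence

$$|\mathbb E_U[gT]|\ge\frac1{n+1}-\frac1{4n}\ge\frac1{4n}. \tag{7}$$

Let $g$ be computed by an OBDD of width $W$, and number the vertices in its order. By Lemma 3.2, there is a $t$ such that every vertex cover of the edges between $[t]$ and its complement has size at least $\mathrm{pw}(G)/2$. Put $A_i=F_i\cap[t]$ and $B_i=F_i\setminus[t]$.

Choose a maximal index set $J$ such that both $(A_i)_{i\in J}$ and $(B_i)_{i\in J}$ are linearly independent. By maximality, for every $i$ the set $\bigcup_{j\in J}F_j$ contains $A_i$ or $B_i$. Each edge lies in a family, so this set is a cover. Thus $|J|\ge\mathrm{pw}(G)/(2r)$.

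Write an input as $(x,z)$, where $x$ is the first $t$ variables. View $T(x,z)$ as the kernel of an operator between the two uniform $L^2$ spaces. The fourth power of its norm is at most the sum of the fourth powers of its singular values, which is

$$\beta=\mathbb E_U\big[T(x,z)\,\overline{T(x',z)}\,\overline{T(x,z')}\,T(x',z')\big].$$

Substitute $x'=xa$ and $z'=zb$, with coordinatewise products. The expression inside the expectation becomes $\omega$ raised to the power

$$\sum_iy_i(x,z)\,(1-\chi_{A_i}(a))(1-\chi_{B_i}(b)).$$

Fix $a$ and $b$. The $y_i$ are independent and $\omega^4+\omega^{-4}=0$. So the average over $(x,z)$ is 0 if some $i$ has $\chi_{A_i}(a)=\chi_{B_i}(b)=-1$, and is 1 otherwise. For random $a,b$ and $i\in J$, these events are independent and have probability $1/4$. Therefore $\beta\le(3/4)^{|J|}$.

Finally, $g(x,z)=\sum_u\mathbf 1(s_t(x)=u)\,g_u(z)$, where $u$ ranges over level $t$ and $|g_u|=1$. Hence

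$$|\mathbb E_U[gT]|\le\beta^{1/4}\sum_u\sqrt{P_U(s_t=u)}\le\sqrt W\,(3/4)^{|J|/4}. \tag{8}$$

By (7) and (8), $W\ge(4/3)^{\mathrm{pw}(G)/(4r)}/(16n^2)$. The theorem follows, as $(4/3)^{1/4}>2^{1/10}$. □

If the path-width is logarithmic, Proposition 8.1 gives fully polynomial size for error, and hence for excess risk. Conversely, fully polynomial size for either measure gives polynomial size at excess risk $1/(56n^2)$. Theorem 8.2 then forces logarithmic path-width. This proves Theorem 1.3. □

Razgon [23] constructs bounded-degree graphs of tree-width at most $k$ and path-width $\Omega(k\log n)$. Applied to these, Theorem 8.2 shows that the factor $n^{O(k)}$ in [9] is optimal up to the constant in the exponent.

## 9 Proofs of Theorem 1.1 and Corollary 1.2

*Proof of Theorem 1.1.* We may assume $\varepsilon<1/2$. Theorem 1.4 a) shows that a) implies b).

Assume b), and take $h$ with $\mathbb E|h-\eta|\le\varepsilon^2$. Relabel its sinks to obtain the OBDD $g_\tau$ which is $+1$ iff $h\ge\tau$. Then

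$$\int_0^1P(g_\tau\ne f_{N,\tau})\,d\tau=\mathbb E|h-\eta|\le\varepsilon^2.$$

Markov's inequality gives c). One diagram serves all the thresholds, up to the labels of its sinks.

Assume c). Some threshold $\tau$ with $|\tau-1/2|\le\varepsilon$ is not exceptional. Where $f_{N,\tau}$ and $f_N$ differ we have $|2\eta-1|\le2\varepsilon$, so $\mathrm{exc}(f_{N,\tau})\le2\varepsilon$ by (1). An OBDD of error at most $\varepsilon$ at this threshold has excess risk at most $3\varepsilon$. As $\varepsilon$ is arbitrary, d) follows.

Finally, assume d) and let $0<\delta<1$. Theorem 1.4 b) with $\varepsilon=\delta/(25r^2)$ and $W=\mathrm{poly}(n)$ gives $\varphi_\delta(G)=O(\log n)$. This is a). □

For a prescribed threshold $\tau$ and any $\rho>0$, taking $\mathbb E|h-\eta|\le\varepsilon\rho$ gives

$$P(g_\tau\ne f_{N,\tau})\le\varepsilon+P(|\eta-\tau|\le\rho). \tag{9}$$

Thus a threshold can be exceptional only if the posterior has substantial mass very close to it.

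*Proof of Corollary 1.2.* We use two published results.

- For fixed $H$ and every $a\ge2$, the vertices of an $H$-minor-free graph can be partitioned in polynomial time into $a$ parts, so that deleting any one part leaves tree-width $O(a)$ [12].
- For every $k$ and $a$ there is a $d$ such that every vertex-weighted graph of tree-width at most $k$ has a set, carrying at most a $1/a$ fraction of the weight, whose deletion leaves tree-depth at most $d$ [15, Lemma 5 and Theorem 28].

Apply these in turn with $a=\lceil2/\delta\rceil$. Path-width is at most tree-depth, so $\varphi_\delta(G)$ is bounded in terms of $H$ and $\delta$. Theorem 1.4 a) gives width $O(n^2\log n)$ and size $O(n^3\log n)$. The diagrams for c) and d) are obtained by relabeling sinks, as above.

For the algorithm, run the construction of Section 5 with tolerance $\varepsilon/2$ and the corresponding $\delta$. Try each of the $a$ parts of the partition as the set $S$. In each case a path decomposition of $G-S$ of width $O(\log n)$ can be found in polynomial time, since the tree-width is bounded [19]. So each candidate has polynomial size.

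One part has $w'$-weight at most $\delta$, and its diagram satisfies $\mathbb E|h-\eta|\le\varepsilon/2$. Sampling from the network and evaluating $\eta$ on a complete input take polynomial time. We can therefore estimate $\mathbb E|h-\eta|$ for all candidates to within $\varepsilon/4$, with high probability, and return the one with the smallest estimate. □

For planar graphs $\varphi_\delta=O(\delta^{-3}\log(1/\delta))$ by [15, Corollary 32], so the size is $2^{\mathrm{poly}(r/\varepsilon)}n^3\log n$. Exponential dependence on a power of $1/\varepsilon$ cannot be avoided. The $k\times k$ grid has path-width $k$, and with $\varepsilon=1/(56k^4)$ Theorem 8.2 gives width $2^{\Omega(\varepsilon^{-1/4})}$.

Condition a) also holds for grids of any fixed dimension $d$. For each coordinate, delete the lightest residue class modulo $\lceil d/\delta\rceil$. This removes weight at most $\delta$ and leaves components of bounded size.

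## References

[1] A. Amarilli, F. Capelli, M. Monet, and P. Senellart. Connecting knowledge compilation classes and width parameters. *Theory Comput. Syst.*, 64, 2020.

[2] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41(1):153–180, 1994.

[3] M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

[4] H. Chan and A. Darwiche. Reasoning about Bayesian network classifiers. In *UAI*, pages 107–115, 2003.

[5] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[6] Y. Choi and G. Van den Broeck. On robust trimming of Bayesian network classifiers. In *IJCAI*, 2018.

[7] K. Chubarian, J. Joyce, and Gy. Turán. Polynomial threshold functions of bounded tree-width: some explainability and complexity aspects. arXiv:2501.08297, 2025.

[8] K. Chubarian and Gy. Turán. Interpretability of Bayesian network classifiers: OBDD approximation and polynomial threshold functions. In *ISAIM*, 2020.

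[9] K. Chubarian and Gy. Turán. Approximating bounded tree-width Bayesian network classifiers with OBDD. In *PGM*, PMLR 138, pages 113–124, 2020.

[10] C. Daskalakis and Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. In *COLT*, 2017.

[11] A. de Colnet and S. Mengel. Lower bounds for approximate knowledge compilation. In *IJCAI*, 2020.

[12] E. D. Demaine, M. Hajiaghayi, and K. Kawarabayashi. Algorithmic graph minor theory: decomposition, approximation, and coloring. In *FOCS*, pages 637–646, 2005.

[13] M. DeVos, G. Ding, B. Oporowski, D. P. Sanders, B. Reed, P. Seymour, and D. Vertigan. Excluding any graph as a minor allows a low tree-width 2-coloring. *J. Combin. Theory Ser. B*, 91(1):25–41, 2004.

[14] Z. Dvořák. Sublinear separators, fragility and subexponential expansion. *European J. Combin.*, 52:103–119, 2016.

[15] Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. *Electron. J. Combin.*, 27(4), 2020. Numbering as in arXiv:1907.12634.

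[16] P. Gopalan, A. R. Klivans, and R. Meka. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. arXiv:1008.3187, 2010.

[17] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

[18] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

[19] E. Korach and N. Solel. Tree-width, path-width, and cutwidth. *Discrete Appl. Math.*, 43(1):97–101, 1993.

[20] J. Kwisthout, H. L. Bodlaender, and L. C. van der Gaag. The necessity of bounded treewidth for efficient inference in Bayesian networks. In *ECAI*, 2010.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] R. Raz. The BNS-Chung criterion for multi-party communication complexity. *Comput. Complexity*, 9:113–122, 2000.

[23] I. Razgon. On the read-once property of branching programs and CNFs of bounded treewidth. *Algorithmica*, 75, 2016.

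[24] M. Romero, M. Wrochna, and S. Živný. Pliability and approximating Max-CSPs. *J. ACM*, 70(6), 2023.

[25] A. Shih, A. Choi, and A. Darwiche. Compiling Bayesian network classifiers into decision graphs. In *AAAI*, pages 7966–7974, 2019.

[26] Y. Zhang and A. Darwiche. Scaling the explanation of multi-class Bayesian network classifiers. arXiv:2603.14594, 2026.
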